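# Replacing the Loop Condition: Atoms and Quantifier Alternation in Distance-based Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann, Magidor, and Schlechta characterized revision by a symmetric distance with a loop condition of unbounded length. Schlechta and Ben-Naim proved that, for the underlying operators on sets of valuations, no finite universally quantified condition can take its place. We ask how much quantifier alternation a finite replacement needs.

We show that one fixed first-order postulate replaces the loop condition in every classical propositional language. It quantifies over theories, and it may say that a theory is equivalent to an atom. The quantifiers that govern the operator follow the pattern $\forall\exists\forall\exists$. In finite languages, non-symmetric distances can be treated too. For the operators on finite languages that respect the Hamming distance, the reference to atoms can be removed, up to a renaming of the valuations.

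One alternation is not enough, even with arbitrary auxiliary relations. With $n$ atoms, the least number of variables that characterizes the distance operators is $2^{\Theta(n)}$ for the pattern $\exists\forall$ and $\Theta(n)$ for $\forall\exists$. For $\forall\exists\forall$ it is $O(\log n)$. We leave open whether two alternations allow a bounded number.

## Introduction

A revision operator tells an agent what to believe after it receives information that may contradict its beliefs. The postulates of Alchourrón, Gärdenfors, and Makinson (1985) constrain the revisions of each belief set separately. Lehmann, Magidor, and Schlechta (2001) tied these revisions together by a single distance between valuations: the agent keeps the models of the new information that lie nearest to the models of its beliefs. The resulting operation on sets of valuations is called a *distance operator*. Their characterization of the symmetric case contains a scheme, the *loop condition*, with one instance for each length of loop.

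Schlechta (2004) showed that this scheme cannot be traded for a finite universal condition built from elementary set operations. Ben-Naim (2006) removed the restriction on the operations. His *normal characterizations* may use any relation at all, provided that the operator is applied a bounded number of times and that every quantifier is universal. He proved that they do not exist, even for operators that respect the Hamming distance. Turán and Yaggie (2014; 2015) obtained negative results for the revision of a fixed belief set by a partial order, again for postulates that are universal in their formula variables.

Ben-Naim's definition leaves the quantifiers as the remaining thing to vary. This suggests our question: *which quantifier patterns allow a finite characterization?* We give answers in two directions.

On the positive side, the loop condition can be replaced by one first-order postulate, which is the same for all classical propositional languages (Proposition 10). Besides entailment and revision, it uses only the notion of an atom, on which the relevance postulate of Parikh (1999) also depends. Its pattern is $\forall\exists\forall\exists$, where quantifiers inside subformulas that do not mention the operator are not counted. In finite languages, an operator that respects the Hamming distance itself defines the atoms. Up to renaming, such operators are therefore characterized by one sentence about inclusion and the operator alone (Proposition 11).

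On the negative side, we pass from universal conditions to conditions with one alternation, keeping Ben-Naim's arbitrary relations (Propositions 16 and 17). The table gives the number of variables needed in a language with $n$ atoms. It applies to the family of all distance operators, to the symmetric ones, and to those given by a metric.

| Pattern | Lower bound | Upper bound |
|---|---|---|
| $\forall$ or $\exists\forall$ | $\Omega(2^{n/2}/\sqrt n)$ | $O(2^n)$ |
| $\forall\exists$ | $\Omega(n)$ | $O(n)$ |
| $\forall\exists\forall$ | | $O(\log n)$ |
| $\forall\exists\forall\exists$ | | $O(1)$ |

For the subfamilies that respect the Hamming distance we prove the same bounds, except that $\Omega(n)$ becomes $\Omega(\log n)$.

We borrow three ideas. The positive result cuts long paths into pieces, in the manner of Nepomnjaščiĭ (1970). The negative results use the finite limits of Håstad, Jukna, and Pudlák (1995). They apply these to new variants of Schlechta's "Hamster Wheel", the configuration on which Ben-Naim's proofs also rest.

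We first recall the background and then define characterizations with alternating quantifiers. The possibility results come next, followed by the impossibility results and a conclusion.

## Background

### Pseudo-distances

Let $\mathcal A$ be a non-empty set of atoms and $\mathcal V=\{0,1\}^{\mathcal A}$ the set of valuations. We write $M_\Gamma$ for the set of models of a set of formulas $\Gamma$, and $\mathbf D$ for the family of all sets $M_\Gamma$. These are the closed subsets of the compact space $\mathcal V$, and they include the finite sets. The cardinality of a set $S$ is written $\#S$.

When $\mathcal A$ is finite, we put $n=\#\mathcal A$ and $N=2^n$. Then $\mathbf D=\mathcal P(\mathcal V)$, and $h(v,w)$ denotes the number of atoms on which $v$ and $w$ differ.

**Definition 1.** A *pseudo-distance* is a function $d$ from $\mathcal V^2$ to a totally ordered set. It is *symmetric* iff $d(v,w)=d(w,v)$ for all $v,w$. For finite $\mathcal A$, it is *Hamming-inequality respecting* (HIR) iff $h(v,w)<h(v,x)$ implies $d(v,w)<d(v,x)$.

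**Definition 2.** Let $V|_dW$ be the set of second coordinates of the pairs at which $d$ attains its minimum on $V\times W$. A binary operator $|$ on $\mathbf D$ is a *distance operator* iff it agrees on $\mathbf D$ with some $|_d$. It is *symmetric*, *metric*, or *HIR* iff $d$ can be chosen to be symmetric, a real metric, or HIR, respectively.

For finite $\mathcal A$, the six *standard families* consist of all distance operators, of the symmetric ones, of the metric ones, and of the HIR members of each of these three. The smallest of them, the family of metric HIR operators, is denoted by $\mathcal N_n$.

### Distance-based revision operators

Let $\star$ map pairs of consistent sets of formulas to sets of formulas. The *basic postulates* require that $\Gamma\star\Delta$ depend only on $M_\Gamma$ and $M_\Delta$, be consistent and deductively closed, and contain $\Delta$. The equation $M_\Gamma|M_\Delta=M_{\Gamma\star\Delta}$ gives a one-to-one correspondence between such operators $\star$ and the operators $|$ on $\mathbf D$ that satisfy:

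$(|0)$ $\quad V|W\subseteq W$, and $V|W=\emptyset$ iff $V=\emptyset$ or $W=\emptyset$.

Distance operators correspond to revision by a pseudo-distance that preserves definability and, on definable sets, consistency. We may therefore work with $|$ throughout. In a finite language, every distance operator satisfies $(|0)$.

### Characterizations

The following is Proposition 2.2(a) of Lehmann, Magidor, and Schlechta (2001), applied to the non-empty members of $\mathbf D$.

**Proposition 3.** An operator on $\mathbf D$ that satisfies $(|0)$ is a symmetric distance operator iff the following holds for all $k\ge1$ and all non-empty $V_0,\dots,V_k\in\mathbf D$, where $V_{k+1}=V_0$:

$(|loop)$ $\quad$ if $V_i|(V_{i-1}\cup V_{i+1})$ meets $V_{i-1}$ for $1\le i\le k$, then $V_0|(V_k\cup V_1)$ meets $V_1$.

The loop condition $(\star loop)$ is this scheme written in terms of $\star$.

## Alternating characterizations

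**Definition 4.** Let $\mathcal O$ be a set of binary operators on $\mathcal P(\mathcal V)$, and let $Q=Q_1\dots Q_r$ be a word over $\{\forall,\exists\}$. A *$Q$-characterization of $\mathcal O$ of size $k$* is a relation $\Phi\subseteq\mathcal P(\mathcal V)^{3rk}$ such that, for every binary operator $|$ on $\mathcal P(\mathcal V)$,

$$|\in\mathcal O\quad\text{iff}\quad Q_1B_1\dots Q_rB_r:\ (V_i,\,W_i,\,V_i|W_i)_{1\le i\le rk}\in\Phi .$$

Here $k\geq 1$, and the block $B_j$ consists of the variables $V_i,W_i\subseteq\mathcal V$ with $(j-1)k<i\le jk$.

The $\forall$-characterizations are exactly the normal characterizations of Ben-Naim (2006). We will use three remarks without further comment.

- An application of $|$ to sets determined by other variables costs one more pair of variables in the last block. The requirement that this pair take the intended values is a premise if the block is universal, and a conjunct if it is existential. Nested applications are treated in the same way.
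- Two conditions with the same pattern can be conjoined by adding their sizes. Idle blocks can be inserted.
- In a finite language, a block of size $k$ can range over any non-empty set of at most $2^{2kN}$ objects, since $\Phi$ can decode them.

On an infinite set $\mathcal V$, Definition 4 becomes too generous once an existential block is allowed. There are at most $2^{\#\mathcal V}$ distance operators, so the members of any family of them can be named by subsets of $\mathcal V$. The condition "some $V_1$ names a member that agrees with $|$ on all $V_2,W_2$" is then an $\exists\forall$-characterization of size 1. Accordingly, we prove lower bounds in finite languages. For our main positive result we adopt a much stricter notion.

**Definition 5.** An *elementary postulate* is a first-order sentence whose variables range over $\mathbf D$ and whose symbols are $\subseteq$, $|$, and a predicate $At$. The formula $At(X)$ means that $X$ is the set of models of an atom. The postulate has *pattern $Q$* iff it can be written as in Definition 4, with $\Phi$ given by a formula that does not contain $|$.

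In terms of $\star$, the variables range over theories and $\subseteq$ is entailment. An elementary postulate can quantify over valuations, because singletons are the minimal non-empty members of $\mathbf D$. It can also express finiteness: by compactness, $X\in\mathbf D$ is finite iff $X\setminus\{x\}\in\mathbf D$ for every $x\in X$.

## Possibility results

We begin by isolating the comparisons of distances that an operator reveals on sets of at most two valuations.

**Definition 6.** Let $|$ be an operator on $\mathbf D$, and let $e=(v,w)$ and $f=(v',w')$ be in $\mathcal V^2$.

- There is a *weak arc* $e\to f$ iff $w\in\{v,v'\}|\{w,w'\}$, and either $v=v'$ or $w\notin\{v'\}|\{w,w'\}$.
- There is a *strict arc* $e\Rightarrow f$ iff $w'\notin\{v,v'\}|\{w,w'\}$, and either $v=v'$ or $w'\in\{v'\}|\{w,w'\}$.

When we deal with symmetric operators, we add a *mirror arc* from each $(v,w)$ to $(w,v)$. A *bad cycle* is a finite closed walk along arcs that uses at least one strict arc.

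Consider the following conditions, in which the free variables are universally quantified.

$(|1)$ $\quad$ If $w\in V|W$, $v'\in V$, and $w'\in W$, then $(v,w)\to(v',w')$ for some $v\in V$.

$(|2)$ $\quad$ If $w\in V|W$, $v'\in V$, and $w'\in W\setminus(V|W)$, then $(v,w)\Rightarrow(v',w')$ for some $v\in V$.

$(|id)$ $\quad$ If $V\cap W\ne\emptyset$, then $V|W=V\cap W$.

$(|ham)$ $\quad$ If $h(v,w)<h(v,x)$, then $x\notin\{v\}|\{w,x\}$.

The next proposition is preparatory, and it still involves cycles of every length. Lehmann *et al.* report a representation result of Areces and Becher that also uses single models and existential conditions, so we claim no priority for this style of representation.

**Proposition 7.** Let $|$ be an operator on $\mathbf D$ that satisfies $(|0)$.

(a) It is a symmetric distance operator iff it satisfies $(|1)$ and $(|2)$ and has no bad cycle, mirror arcs being included.

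(b) For finite $\mathcal A$, it is a distance operator iff it satisfies $(|1)$ and $(|2)$ and has no bad cycle, mirror arcs being excluded.

(c) For finite $\mathcal A$, a symmetric distance operator is metric iff it satisfies $(|id)$, and a distance operator is HIR iff it satisfies $(|ham)$.

**Proof.** We treat (a) and (b) together.

Direction "only if". Let $d$ represent $|$, and let $e=(v,w)$ and $f=(v',w')$. We claim:

(1) $e\to f$ implies $d(e)\le d(f)$, and $e\Rightarrow f$ implies $d(e)<d(f)$.

This is clear if $v=v'$. Otherwise, let $\mu$ be the minimum of $d$ on $\{v,v'\}\times\{w,w'\}$. If $e\to f$, then $\mu$ is attained at $(v,w)$ or at $(v',w)$. The latter is excluded by $w\notin\{v'\}|\{w,w'\}$, so $d(e)=\mu\le d(f)$. If $e\Rightarrow f$, then $\mu<d(v,w')$ and $\mu<d(v',w')\le d(v',w)$. So $d(e)=\mu<d(f)$, and (1) is proved.

Mirror arcs preserve a symmetric $d$. Hence (1) excludes bad cycles in both cases.

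Now let $w\in V|W$, $v'\in V$, and $w'\in W$. Choose $v_0$ such that $(v_0,w)$ minimizes $d$ on $V\times W$. In $(|1)$, we can take $v=v'$ if $w\in\{v'\}|\{w,w'\}$, and $v=v_0$ otherwise. In $(|2)$, we can take $v=v'$ if $w'\notin\{v'\}|\{w,w'\}$, and $v=v_0$ otherwise.

Direction "if". Reachability along arcs is a preorder on $\mathcal V^2$. Extend the induced partial order on its equivalence classes to a total order, and let $d(e)$ be the class of $e$. As there is no bad cycle, (1) holds. If mirror arcs are included, $d$ is symmetric.

Let $V,W\in\mathbf D$ be non-empty, and let $w\in V|W$. We claim that $d(\cdot,w)$ attains a minimum on $V$, at some $v_0$. In (b), this holds by finiteness. In (a), take $v_0\in\{w\}|V$. Then $(|1)$ gives $(w,v_0)\to(w,v)$ for all $v\in V$, and the claim follows by symmetry.

By $(|1)$ and (1), the pair $(v_0,w)$ minimizes $d$ on $V\times W$. Thus $V|W\subseteq V|_dW$. Since $V|W\neq\emptyset$, condition $(|2)$ shows that no pair $(v',w')$ with $w'\notin V|W$ is minimal in $V\times W$. Thus $V|W=V|_dW$. Empty arguments are covered by $(|0)$.

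*Proof of (c).* Condition $(|ham)$ says precisely that every representing pseudo-distance is HIR. Every metric operator satisfies $(|id)$. Conversely, let $d$ be symmetric and assume $(|id)$. From $\{v\}|\{v,w\}=\{v\}$ we get $d(v,v)<d(v,w)$ for $w\ne v$. From $\mathcal V|\mathcal V=\mathcal V$ it then follows that the least value of $d$ is taken exactly on the diagonal. Replace this value by 0, and map the other values increasingly into the real interval $[1,2]$. The result is a metric with the same operator. ∎

**Proposition 8.** In a finite language, a shortest bad cycle has at most $2N$ arcs. This holds with or without mirror arcs.

**Proof.** Suppose it has more than $2N\ge4$ arcs. Then three of its positions carry pairs with the same first coordinate, and two of these positions are not consecutive. They divide the cycle into two walks, each with at least two arcs. Name the two pairs $e$ and $f$ so that the walk from $e$ to $f$ uses a strict arc.

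As $e$ and $f$ have the same first coordinate, Definition 6 gives $f\to e$ or $e\Rightarrow f$. In the first case, this arc closes the walk from $e$ to $f$. In the second, it closes the walk from $f$ to $e$. Either way we obtain a shorter bad cycle. ∎

To forbid bad cycles with a fixed number of variables, we store lists of valuations in sets of valuations. For $p,x,y\in\mathcal V$, let $[x,y]_p$ be the valuation that agrees with $x$ on the atoms true in $p$, and with $y$ on the others. This operation is first-order definable from $At$ and $\subseteq$.

**Definition 9.** A *link* is an element $((u_1,u_2),(u_3,u_4))$ of $\mathcal V^2\times\mathcal V^2$. A *table* consists of a valuation $p$ and finite sets $I,F_1,G_1,\dots,F_4,G_4\subseteq\mathcal V$. It *lists* this link iff there is $i\in I$ such that

$$[i,u_j]_p\in F_j\quad\text{and}\quad[u_j,i]_p\in G_j\qquad(1\le j\le4).$$

A *code* $\kappa$ is a pair of tables, and $R(\kappa)$ is the set of links listed by at least one of them. The code *joins $e$ to $f$* iff $R(\kappa)\cup\{(f,e)\}$ is the graph of a permutation of a subset of $\mathcal V^2$.

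A code is a tuple of fixed length. All these notions are first-order definable without $|$. Here is the replacement for the loop condition.

$(|fin)$ $\quad$ For every strict arc $f\Rightarrow e$ and every code $\kappa$ joining $e$ to $f$, there is a link $(e',f')\in R(\kappa)$ such that, for every code $\kappa'$ joining $e'$ to $f'$, some link of $R(\kappa')$ is not an arc.

**Proposition 10.**

(a) The conjunction of $(|0)$, $(|1)$, $(|2)$, and $(|fin)$, with mirror arcs included, is an elementary postulate of pattern $\forall\exists\forall\exists$. For every $\mathcal A$, finite or infinite, it holds exactly of the symmetric distance operators on $\mathbf D$ that satisfy $(|0)$. Under the basic postulates, it is therefore equivalent to $(\star loop)$.

(b) For each standard family, one elementary postulate of pattern $\forall\exists\forall\exists$ characterizes that family in all finite languages.

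**Proof.** We will show:

(1) If $\kappa$ joins $e$ to $f$, then a finite sequence of links of $R(\kappa)$ leads from $e$ to $f$.

(2) If there are at least $2t$ atoms, then every set of at most $2^{t+1}$ links is of the form $R(\kappa)$.

(3) With or without mirror arcs, $(|fin)$ holds iff there is no bad cycle.

Condition $(|fin)$ has pattern $\forall\exists\forall\exists$, conditions $(|1)$ and $(|2)$ have pattern $\forall\exists$, and the others are universal. So (a) follows from (3) and Propositions 7 and 3.

Part (b) follows in the same way, once we know that $(|ham)$ is elementary. Let $S$ be the set of atoms on which $v$ and $w$ differ, and $T$ the set on which $v$ and $x$ differ. Then $\#S<\#T$ iff there is a set of valuations with the following three properties. Each member makes exactly two atoms true, one in $S\setminus T$ and one in $T\setminus S$. No two members share a true atom. Together, their true atoms cover $S\setminus T$ but not $T\setminus S$. This is a first-order statement in which $|$ does not occur.

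*Proof of (1).* In a listed link, each $u_j$ is determined by a member of $F_j$ and a member of $G_j$. So $R(\kappa)$ is finite. Starting at $e$, the permutation of Definition 9 therefore returns to $e$, and it does so through $f$. Until it first reaches $f$, it uses only links of $R(\kappa)$.

*Proof of (2).* It suffices to list any set of at most $2^t$ links, and nothing else, in one table. Let $p$ make exactly $t$ atoms true. Index the links by a set $I$ of valuations, any two of which differ both on an atom true in $p$ and on an atom false in $p$. Write $u_j(i)$ for the $j$-th valuation of the link with index $i$, and put

$$F_j=\{[i,u_j(i)]_p:i\in I\},\qquad G_j=\{[u_j(i),i]_p:i\in I\}.$$

Let $i\in I$. Then $[i,u]_p\in F_j$ iff $u$ agrees with $u_j(i)$ on the atoms false in $p$. Likewise, $[u,i]_p\in G_j$ iff they agree on the atoms true in $p$. So the table lists exactly the given links.

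*Proof of (3).* Suppose $(|fin)$ fails for $f\Rightarrow e$ and $\kappa$. Then the two ends of each link of $R(\kappa)$ are joined by a code all of whose links are arcs. Applying (1) to $\kappa$ and to these codes gives a walk from $e$ to $f$, and hence a bad cycle.

Conversely, take a shortest bad cycle and remove a strict arc $f\Rightarrow e$. What remains contains a path from $e$ to $f$ without repeated pairs. We choose $t$ such that there are at least $2t$ atoms and the path has at most $(2^{t+1})^2$ arcs. If $\mathcal A$ is infinite, any large $t$ will do. If $\mathcal A$ is finite, $t=\lfloor n/2\rfloor$ will do by Proposition 8, since then $(2^{t+1})^2\ge2N$.

Cut the path into at most $2^{t+1}$ non-empty pieces, each with at most $2^{t+1}$ arcs. By (2), the links from the start of each piece to its end form a set $R(\kappa)$, and this $\kappa$ joins $e$ to $f$. Again by (2), the arcs of each piece form a set $R(\kappa')$, and $\kappa'$ joins the ends of that piece. So $(|fin)$ fails. ∎

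We turn to the families that respect the Hamming distance. In finite languages, they need no auxiliary vocabulary. A sentence about $\subseteq$ and $|$ alone cannot detect a renaming of the valuations, so the statement has to allow for one.

**Proposition 11.** For each of the three standard HIR families, there is a first-order sentence in $\subseteq$ and $|$ with the following property. Let $E$ be a finite set with at least two elements, and let $|$ be a binary operator on $\mathcal P(E)$. Then the sentence holds iff some bijection from $E$ to some $\{0,1\}^n$ carries $|$ to a member of the family.

**Proof.** For $o\in E$, $U\subseteq E$, and $x\in E$, put

$$\lambda(x)=\{u\in U: o\notin\{x\}|\{o,u\}\}.$$

The sentence says that there are $o$ and $U$ such that:

(1) every subset of $U$ equals $\lambda(x)$ for exactly one $x$;

(2) the postulate of Proposition 10(b) holds when $At(X)$ is read as "$X=\{x:u\in\lambda(x)\}$ for some $u\in U$".

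If the sentence holds, then $\lambda$ identifies $E$ with $\{0,1\}^U$, and Proposition 10(b) shows that it is the required bijection.

Conversely, let $|$ be a member of the family on $\{0,1\}^n$. Let $o$ be the zero vector and $U$ the set of unit vectors. If $x$ has a 1 in the coordinate of $u\in U$, then $h(x,u)<h(x,o)$. Otherwise, $h(x,o)<h(x,u)$. By HIR, $u\in\lambda(x)$ exactly in the first case. So (1) holds, $At$ receives its usual meaning, and (2) holds. ∎

With fewer alternations, our characterizations grow with the language.

**Proposition 12.** Each standard family on $n\geq2$ atoms has a $\forall$-characterization of size $O(2^n)$, a $\forall\exists$-characterization of size $O(n)$, and a $\forall\exists\forall$-characterization of size $O(\log n)$.

**Proof.** Conditions $(|0)$, $(|id)$, and $(|ham)$ are universal of size $O(1)$. Conditions $(|1)$ and $(|2)$ have pattern $\forall\exists$ and size $O(1)$. They become universal of size $O(N)$ when "for some $v$" is written as a disjunction. By Propositions 7 and 8, it remains to exclude bad cycles with at most $2N$ arcs. In doing so we may assume $(|0)$ and $(|1)$.

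There are $2^{O(nN)}$ closed sequences of at most $2N$ pairs, so a block of size $O(n)$ can range over them. We require that, in each of them, the first step is not a strict arc or some other step is not an arc. Testing all the steps takes $O(N)$ applications of $|$. Selecting one step with an existential block takes $O(1)$. This gives the first two bounds.

For the third, put $t=\lceil2N/n\rceil+1$. For a partial function $\theta$ from $\mathcal V$ to $\mathcal V$, put

$$U_\theta=\{(v,w):\theta(v)\text{ is defined and }(v,\theta(v))\to(v,w)\}.$$

We claim that there is a bad cycle iff the following holds.

(1) There are pairs $e_0,\dots,e_n$ with $e_n\Rightarrow e_0$, and sets $S_1,\dots,S_n\subseteq\mathcal V$ with $\#S_j\le t$ and $e_{j-1},e_j\in S_j\times\mathcal V$, such that for every $j$ and every $\theta$ with domain contained in $S_j$: if $e_{j-1}\in U_\theta$ and $e_j\notin U_\theta$, then some arc leads from $U_\theta$ to $(S_j\times\mathcal V)\setminus U_\theta$.

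Given a shortest bad cycle, remove a strict arc and cut the rest into $n$ possibly empty pieces of at most $t-1$ arcs. Let the $j$-th piece run from $e_{j-1}$ to $e_j$, and let $S_j$ be the set of its first coordinates. Then (1) holds.

Conversely, assume (1) and fix $j$. Let $U$ be the set of pairs reachable from $e_{j-1}$ inside $S_j\times\mathcal V$. Whenever $W_v=\{w:(v,w)\in U\}$ is non-empty, choose $\theta(v)\in\{v\}|W_v$. Then $U\subseteq U_\theta$ by $(|1)$, and $U_\theta\subseteq U$ by $(|0)$ and the definition of $U$. No arc leaves $U$ inside $S_j\times\mathcal V$, so $e_j\in U$. As this holds for all $j$, there is a bad cycle.

Statement (1) has pattern $\exists\forall\exists$. Its first block ranges over at most

$$N^{2(n+1)}\Big(\sum_{i\le t}\binom Ni\Big)^{n}=2^{O(N\log n)}$$

objects. Given these, the second ranges over at most $n(N+1)^t=2^{O(N)}$ objects. The third selects two pairs, and the final test applies $|$ a bounded number of times. The negation of (1) gives the third bound. ∎

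## Impossibility results

A leading existential block can describe an entire Hamster Wheel, so a single wheel no longer defeats a characterization. We need so many configurations that a large number of them share a witness. The following proposition adapts the lower-limit argument of Håstad, Jukna, and Pudlák (1995).

**Proposition 13.** Let $\mathcal A$ be finite, let $\mathcal K$ be a set of operators on $\mathcal P(\mathcal V)$, and let $c\ge1$. Let $\mathcal F$ be a finite family of $s$-element sets. Call $Y$ *partial* iff it is a proper subset of a member of $\mathcal F$. Suppose an operator $|_X$ is given for every $X$ that is in $\mathcal F$ or partial, and that:

(i) $|_X\in\mathcal K$ for all $X\in\mathcal F$, and $|_Y\notin\mathcal K$ for all partial $Y$;

(ii) for every partial $Y$ and all $V,W$, there is a set $Z$ disjoint from $Y$, with $\#Z\le c$, such that $V|_XW=V|_YW$ whenever $Y\subseteq X\in\mathcal F$ and $X\cap Z=\emptyset$.

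If $\mathcal K$ has an $\exists\forall$-characterization of size $k$, then $\#\mathcal F\le2^{2kN}(2ck)^s$.

**Proof.** Suppose not, and put $b=2ck$. The existential block has $2^{2kN}$ possible values. So one value is a witness for all $|_X$ with $X$ in some subfamily $\mathcal G$ of more than $b^s$ members.

Choose a set $Y$ that is maximal among those contained in more than $b^{s-\#Y}$ members of $\mathcal G$. Such sets exist, since the empty set is one. A set of size $s$ is contained in at most one member, so $Y$ is partial. By maximality, each $z\notin Y$ lies in at most $b^{s-\#Y-1}$ of the members of $\mathcal G$ that contain $Y$. Consequently:

(1) any set of at most $b$ elements outside $Y$ is disjoint from some $X\in\mathcal G$ that contains $Y$.

Take the common witness and any value of the universal block. Together they involve $2k$ applications of the operator. By (ii) and (1), some $X\in\mathcal G$ is such that $|_X$ and $|_Y$ agree on all of these. The resulting tuple lies in $\Phi$ for $|_X$, and hence for $|_Y$. The value of the universal block was arbitrary, so $|_Y\in\mathcal K$. This contradicts (i). ∎

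Our operators will be obtained by breaking ties. An *edge* is a two-element set of valuations. A symmetric real-valued $d$ assigns a *length* to each edge.

**Definition 14.** Let $\mathcal A$ be finite. Let $g$ be either $h$ or the discrete metric, which is 1 on every edge. A *frame over $g$* consists of:

- a symmetric real-valued $d$ that vanishes on the diagonal and satisfies $g\le d<g+1$;
- a set of edges, called *spokes*, such that no other edge has the length of a spoke;
- an asymmetric relation $\lhd$ that relates only spokes of equal length.

We require the following for all disjoint non-empty $V,W$: if the shortest edges between $V$ and $W$ are spokes, then either there is only one, or there are exactly two and they are related by $\lhd$.

The *operator of the frame* agrees with $|_d$, except in this last case. There, if the two spokes are $\sigma\lhd\tau$, its value is $\sigma\cap W$.

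**Proposition 15.** Let $|$ be the operator of a frame over $g$.

(a) If $\lhd$ has no cycle, then $|$ is metric. If moreover $g=h$, then $|\in\mathcal N_n$.

(b) Suppose pairwise disjoint spokes $\{a_i,b_i\}$, $i\in\mathbb Z_m$, satisfy $\{a_i,b_i\}\lhd\{a_{i+1},b_{i+1}\}$ for all $i$. Suppose all the edges $\{a_i,b_{i+1}\}$ and $\{a_{i+1},b_i\}$ are longer than these spokes. Then $|$ is not a distance operator.

**Proof.** (a) Number the spokes $1,2,\dots$ in an order that extends $\lhd$, and lengthen each by $\varepsilon$ times its number. For small $\varepsilon>0$, the new function $d'$ keeps all strict inequalities between lengths and satisfies $g\le d'<g+1$. It breaks the tie between two related spokes as $\lhd$ does, so $|$ equals $|_{d'}$. Mapping the positive values increasingly into $[1,2]$ gives a metric. If $g=h$, then $d'$ is HIR.

(b) We have $\{a_i,a_{i+1}\}|\{b_i,b_{i+1}\}=\{b_i\}$ and $\{a_{i+1}\}|\{b_i,b_{i+1}\}=\{b_{i+1}\}$. So $(a_i,b_i)\Rightarrow(a_{i+1},b_{i+1})$ for all $i$. This is a bad cycle without mirror arcs, and Proposition 7(b) applies. ∎

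For the first impossibility result, we pack more wheels into the cube than the existential block has bits. The wheels share valuations, but they lie at different lengths, so that each application of the operator sees at most one of them.

**Proposition 16.** Let $n\ge4$ and $\ell=\lfloor n/2\rfloor-2$. Let $\mathcal O$ be any set of distance operators on $n$ atoms with $\mathcal N_n\subseteq\mathcal O$. Then every $\exists\forall$-characterization of $\mathcal O$ has size

$$k>\frac14\binom{\ell}{\lfloor\ell/2\rfloor}.$$

In particular, $k=\Omega(2^{n/2}/\sqrt n)$.

**Proof.** Suppose the contrary, and put $m=4k$. We can then choose distinct vectors $\alpha_i\in\{0,1\}^\ell$, $i\in\mathbb Z_m$, each with $\lfloor\ell/2\rfloor$ ones.

A *cell* is a pair $(z,\rho)$, where $z\in\{0,1\}^n$ ends in 0 and $\rho\in\{0,1\}^{n-2\ell}$ ends in 1. Since $n-2\ell\ge4$, there are at least $4N$ cells. Each cell determines valuations

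$$a_i=z+(\alpha_i,0,0),\qquad b_j=z+(0,\alpha_j,\rho),$$

where addition is modulo 2 and the three parts have lengths $\ell$, $\ell$, and $n-2\ell$. Within a cell, $h(a_i,b_j)$ does not depend on $i$ and $j$, and it exceeds every $h(a_i,a_{i'})$.

The edge $\{a_i,b_j\}$ determines the cell and the indices. Indeed, the last coordinate shows which end is $a_i$, the sum of the two ends gives $i$, $j$, and $\rho$, and $z$ follows. The *offset* of this edge is $j-i$, taken in $\{0,\dots,m-1\}$.

Put $\varphi(\delta)=\delta$ for even $\delta$, and $\varphi(\delta)=\delta+2$ for odd $\delta$. On offsets, $\varphi$ is injective and at most $m+1$. Number the cells $1,2,\dots$. To an edge $\{a_i,b_j\}$ of offset $\delta$ in cell number $\beta$, give the length

$$h(a_i,b_j)+\varepsilon\big(\beta(m+2)+\varphi(\delta)\big).$$

Here $\varepsilon>0$ is so small that the added term is always less than 1. Every other edge gets its Hamming length. Thus a non-integer length determines a cell and an offset.

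The spokes are the edges whose offset is one of the $k$ even numbers $\delta$ with $2k\le\delta\le4k-2$. A cell and such an offset determine a *wheel*, with spokes $\sigma_i=\{a_i,b_{i+\delta}\}$ and with $m$ *joints* $\{\sigma_i,\sigma_{i+1}\}$. The number $s$ of wheels satisfies $s\ge4kN$.

For a set $X$ of joints, put $\sigma_{i+1}\lhd_X\sigma_i$ if the joint $\{\sigma_i,\sigma_{i+1}\}$ is in $X$, and $\sigma_i\lhd_X\sigma_{i+1}$ otherwise. Let $\mathcal F$ be the family of all sets consisting of exactly one joint from each wheel. We will show:

(1) Each $\lhd_X$ gives a frame over $h$. Call its operator $|_X$.

(2) Conditions (i) and (ii) of Proposition 13 hold with $\mathcal K=\mathcal O$ and $c=1$.

Proposition 13 then yields $(4k)^s\le2^{2kN}(2k)^s$. So $s\le2kN$, which contradicts $s\ge4kN$.

*Proof of (1).* Suppose two spokes are among the shortest edges between disjoint sets $V$ and $W$. They belong to the same wheel, so we can write them as $\sigma_i$ and $\sigma_{i+u}$ with $1\le u\le2k$.

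The edge $\{a_i,a_{i+u}\}$ is shorter than these spokes. So its two ends are both in $V$ or both in $W$. Consequently, $\{a_{i+u},b_{i+\delta}\}$ runs between $V$ and $W$. Its offset is $\delta-u\ge0$. If $u\ge2$, then $\varphi(\delta-u)<\delta=\varphi(\delta)$, and this edge is shorter than the spokes, which is impossible. Hence $u=1$, and the two spokes form a joint. As $m\ge4$, no three spokes are pairwise consecutive.

*Proof of (2).* If $X\in\mathcal F$, exactly one step of each wheel is reversed, so $\lhd_X$ has no cycle. By Proposition 15(a), $|_X\in\mathcal N_n\subseteq\mathcal O$.

If $Y$ is partial, it contains no joint of some wheel, and that wheel is a cycle of $\lhd_Y$. The edges $\{a_i,b_{i+1+\delta}\}$ and $\{a_{i+1},b_{i+\delta}\}$ have offsets $\delta+1$ and $\delta-1$, and $\varphi(\delta\pm1)>\delta$. By Proposition 15(b), $|_Y\notin\mathcal O$. This proves (i).

Finally, the lengths do not depend on $X$. So $V|_XW$ depends on $X$ only through the membership of at most one joint, which is determined by $V$ and $W$. Let $Z$ consist of that joint if it exists and is not in $Y$, and let $Z$ be empty otherwise. This proves (ii). ∎

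For the second result, we use a single long wheel and vary the cyclic order of its spokes. The edges that prevent two spokes from being compared receive different lengths for different pairs of spokes. An application of the operator then exposes at most one of these obstructions.

**Proposition 17.** Let $n\ge4$, and let $\mathcal O$ be a set of distance operators on $n$ atoms that has a $\forall\exists$-characterization of size $k$.

(a) If $\mathcal O$ contains all metric operators, then $k\ge(n-4)/5$.

(b) If $\mathcal N_n\subseteq\mathcal O$, then $k\ge(\log_2(n-2)-4)/18$.

**Proof.** Let $g$ be the discrete metric in (a), and let $g=h$ in (b). The complement $\mathcal K$ of $\mathcal O$, among all binary operators on $\mathcal P(\mathcal V)$, has an $\exists\forall$-characterization of size $k$.

Suppose we are given a graph $G$ with $s\ge4$ vertices, $2s$ distinct valuations $a_i,b_i$ indexed by its vertices, and an integer $q\ge1$ such that:

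(0) $g(a_i,b_j)=q$ whenever $i$ and $j$ are equal or adjacent, and $g\le q$ on all pairs of these $2s$ valuations.

Let $\mathcal F$ be the family of directed Hamiltonian cycles of $G$, each viewed as a set of $s$ ordered pairs. We will show:

(1) $\#\mathcal F\le2^{2kN}(4k)^s$.

*Proof of (a) from (1).* Take $q=1$ and the complete graph with $s=N/2$ vertices. Then $\#\mathcal F=(s-1)!\ge(s/4)^s$. Taking $s$-th roots in (1) gives $N/8\le2^{4k}\cdot4k$. As $k\le2^{k-1}$, we get $N\le2^{5k+4}$.

*Proof of (b) from (1).* Let $G$ be the hypercube on $\{0,1\}^{n-2}$, so that $s=N/4$. Write $\bar x$ for the complement of a vertex $x$, and $\pi(x)$ for the parity of its number of ones. Put

$$a_x=(x,\pi(x),0),\qquad b_x=(\bar x,\pi(x),1).$$

If $x$ and $y$ differ in $u$ coordinates, then $h(a_x,b_y)=n-1-u+(u\bmod2)$. Two valuations with the same last coordinate are at distance at most $n-1$. So (0) holds with $q=n-1$.

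We use two published theorems. First, the permanent of a doubly stochastic $t\times t$ matrix is at least $t!/t^t$ (Egorychev 1981; Falikman 1981), and hence at least $3^{-t}$. As $G$ is bipartite and regular of degree $n-2$, it has at least $((n-2)/3)^{s/2}$ perfect matchings. Second, every perfect matching of a hypercube of dimension at least 2 extends to a Hamiltonian cycle (Fink 2007).

A Hamiltonian cycle of $G$ contains two perfect matchings and has two orientations. Therefore $\#\mathcal F\ge((n-2)/3)^{s/2}$. By (1),

$$\sqrt{(n-2)/3}\le2^{8k}\cdot4k\le2^{9k+1},$$

and so $n-2\le2^{18k+4}$.

*Proof of (1).* Assign distinct numbers $\varepsilon_{\{i,j\}}\in(0,\frac12)$ to the adjacent pairs of $G$. Let $Y$ be a member of $\mathcal F$ or a partial set. Say that $Y$ *connects* $i$ and $j$ iff it contains $(i,j)$ or $(j,i)$. Define a symmetric function $d_Y$ by

$$d_Y(a_i,b_j)=\begin{cases}q+\frac12&\text{if }i=j,\\[2pt] q+\frac34&\text{if }Y\text{ connects }i\text{ and }j,\\[2pt] q+\varepsilon_{\{i,j\}}&\text{if }i,j\text{ are adjacent and not connected by }Y,\end{cases}$$

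and let $d_Y=g$ on the diagonal and on all other edges. The spokes are $\sigma_i=\{a_i,b_i\}$. Put $\sigma_i\lhd_Y\sigma_j$ iff $(i,j)\in Y$.

We check that this is a frame over $g$. Suppose two spokes $\sigma_i$ and $\sigma_j$ are among the shortest edges between disjoint sets $V$ and $W$. The edge $\{a_i,a_j\}$ has length at most $q$, so its ends lie on the same side. Then $\{a_i,b_j\}$ runs between $V$ and $W$, and so has length at least $q+\frac12$. Hence $Y$ connects $i$ and $j$. Since $s\ge4$, no three vertices are pairwise connected by $Y$. So we have a frame, and we call its operator $|_Y$.

If $X\in\mathcal F$, then $|_X$ is not a distance operator, by Proposition 15(b). So $|_X\in\mathcal K$. If $Y$ is partial, then $\lhd_Y$ has no cycle, so $|_Y\in\mathcal O$ by Proposition 15(a). This is condition (i) of Proposition 13.

For condition (ii), fix a partial $Y$ and sets $V,W$. If one of them is empty, or if they meet, all our operators give the same value. Otherwise, consider the $d_Y$-shortest edges between $V$ and $W$. If their length is $q+\varepsilon_{\{i,j\}}$, which determines $\{i,j\}$, put $Z=\{(i,j),(j,i)\}$. For any other length, put $Z=\emptyset$. In both cases $Z\cap Y=\emptyset$.

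Let $Y\subseteq X\in\mathcal F$ with $X\cap Z=\emptyset$. Passing from $d_Y$ to $d_X$ shortens no edge. By the choice of $Z$, it does not change the lengths of the $d_Y$-shortest edges between $V$ and $W$. So the shortest edges are the same for both functions. If they are two spokes, then $\lhd_Y$ relates them, and $\lhd_X$ relates them in the same direction. Thus $V|_XW=V|_YW$.

Condition (ii) therefore holds with $c=2$, and Proposition 13 gives (1). ∎

The bounds of Propositions 16 and 17 tend to infinity with $n$. So no fixed condition of pattern $\exists\forall$ or $\forall\exists$ characterizes a standard family in all finite languages, whatever auxiliary relations each language supplies. The same is true of the families of Proposition 11. Since $(|0)$ is universal, the conclusion carries over to revision operators under the basic postulates.

## Conclusion

The loop condition of Lehmann, Magidor, and Schlechta has a finite replacement, valid in every classical propositional language, once postulates may mention atoms and alternate their quantifiers. Three alternations suffice. One does not, even with the arbitrary relations of Ben-Naim's definition. The postulate $(|fin)$ works by coding paths, and we do not propose it as an intuitive principle of rationality. It shows where the impossibility results stop.

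We have not settled the case of two alternations. For $\forall\exists\forall$ we have the upper bound $O(\log n)$ but no growing lower bound, and we do not know whether $\exists\forall\exists$ allows bounded size. Two smaller gaps also remain: the exponent for $\exists\forall$ lies between $n/2$ and $n$, up to lower-order terms, and the least size for $\forall\exists$ in the HIR families lies between $\Omega(\log n)$ and $O(n)$.
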